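# On the Complexity of Reachability in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration (PI) solves a Markov decision process (MDP) by repeatedly accepting some of the single-state changes that improve its current policy. A standard way to analyze it is to count the policies that it can no longer visit. We ask exactly which policies these are: given two policies, is there any way of accepting improvements that leads from the first to the second? We prove that this problem is PSPACE-complete for every fixed discount factor, even for deterministic acyclic MDPs with two actions. With stochastic transitions it remains PSPACE-complete for policies that differ in only two of the $n$ states, and the shortest run between two such policies can take $\Omega(2^{n/3})$ iterations.

## 1 Introduction

Markov decision processes (MDPs) are the standard model of sequential decisions under uncertainty, and policy iteration (PI) [9] is one of the standard ways to solve them. PI is really a family of algorithms. Each member finds the single-state action changes that would improve the current policy, and the members differ in which of these changes they accept.

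Mansour and Singh [12] gave the first non-trivial bounds for PI that are independent of the discount factor. For example, they showed that accepting every improvement takes $O(2^n/n)$ iterations with $n$ states and two actions (the constant was later improved in [8]). Their method is to count the policies that each iteration *rules out*. Policies are partially ordered by their values and PI only moves upward, so any policy that is not above the current one is ruled out. They remark in closing that more policies can often be ruled out than their analysis counts.

This suggests a question about the whole family: which policies are *not* ruled out? That is, given policies $\pi$ and $\sigma$, does some version of PI, started at $\pi$, visit $\sigma$? If so, we call $\sigma$ *reachable* from $\pi$.

One might expect a simple answer. When the two policies differ in one state, the partial order settles the question. In an acyclic MDP, an optimal policy can be reached from anywhere within $n$ iterations, by repairing the states from the end backwards. Moreover, we may choose the improvements freely, whereas the familiar hard instances are built to mislead a particular rule.

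In this paper we prove the following results. All of them hold for acyclic two-action MDPs and every fixed discount factor.

1. Reachability is PSPACE-complete, even for deterministic MDPs. In a deterministic MDP the shortest run between two policies can take $2^{\Omega(\sqrt n)}$ iterations.
2. With stochastic transitions, reachability is PSPACE-complete even if $\pi$ and $\sigma$ differ in two states and $\sigma$ is one change away from optimal. The shortest run between such policies can take $\Omega(2^{n/3})$ iterations.
3. It is PSPACE-hard to tell whether at most $2^{n^\epsilon}$ policies are reachable from $\pi$, or a single run from $\pi$ visits $2^{n-n^\epsilon}$ policies.

It follows that no system of polynomially long, efficiently checkable arguments can rule out all the unreachable policies, unless NP = PSPACE. Our construction also shows that it is PSPACE-complete to decide whether two vertices of a linear program are joined by a monotone path, even for the shortest-path program of an acyclic graph.

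The closest earlier results concern one fixed rule. Predicting the path of the simplex method is NP-hard for Dantzig's rule [4] and PSPACE-complete for a specially designed rule [1]. Fearnley and Savani proved PSPACE-completeness for Dantzig's rule, by way of MDPs [5], and for all-switches strategy improvement in games [6]. When the choice of improvements is free, finding a shortest monotone path to the *optimum* of a linear program is NP-hard [3], but such a path always exists. We know of no earlier hardness result for the existence of an improving path in an MDP or a linear program.

Related results are known in more permissive models. Gärtner and Thomas [7] proved that testing a unique sink orientation for cycles is PSPACE-complete, when the orientation is given by an arbitrary circuit. Jonsson, Jonsson and Lööw [10] proved that planning with an acyclic causal graph is PSPACE-complete. From the latter work we take the idea of matching a limited supply of changes against a counter that needs all of them. A planning operator, however, can test a conjunction of conditions, while a state of a deterministic MDP can only compare two path lengths. Our main work is to force an exact schedule with such comparisons.

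Section 2 gives the model. Section 3 defines reachability and translates it into a more convenient form. Section 4 builds the gadgets that we use. Section 5 treats deterministic MDPs, and Section 6 proves the sharper results for stochastic ones. Section 7 summarizes and lists open problems.

## 2 Model

**Definition 1** *An MDP consists of a set $S$ of $n$ states, a finite set $A$ of actions, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$ and a discount factor $\gamma$. It is deterministic if all transition probabilities are $0$ or $1$. It is acyclic if it has an absorbing terminal state and no other state can be visited twice.*

All numbers are rational and written in binary. Throughout, $\gamma$ is an arbitrary fixed rational number in $(0,1)$.

**Definition 2** *A policy is a map $\pi:S\to A$. Its value functions are determined by*
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$
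*We write $\sigma\succ\pi$ if $V^\sigma\ge V^\pi$ at every state and $V^\sigma\neq V^\pi$.*

## 3 General Policy Iteration

We use the general form of PI from [12].

**Definition 3** *The modification set of $\pi$ is $T^\pi=\{(s,a):Q^\pi(s,a)>V^\pi(s)\}$. An iteration chooses a non-empty subset of $T^\pi$, with at most one pair per state, and adopts those actions. A run is any finite sequence of iterations. A policy $\sigma$ is reachable from $\pi$ if some run starts at $\pi$ and ends at $\sigma$.*

Every iteration moves upward in the order $\succ$ [12, Theorem 1], but a better policy need not be reachable. Let $s_1$ lead to a terminal state of value zero with reward $0$ or $1$, and let $s_2$ lead to $s_1$ with reward $0$ or $-\gamma/2$. Using both second actions is better than using both first actions. Yet the second action of $s_2$ is never an improvement.

**Lemma 1** *Reachability is in PSPACE.*

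**Proof:** Store the current policy, compute its modification set in polynomial time, and guess the next iteration. Nondeterministic polynomial space equals PSPACE by Savitch's theorem. $\square$

It is easier to describe our constructions without probabilities or discounting.

**Definition 4** *A network has a terminal of value $0$ and an ordered list of states. Each state has two expressions, which are affine functions of the values of earlier states. A policy chooses one expression at each state, and the value $V(s)$ is that of the chosen expression. The network is deterministic if every expression has the form $V(s')+c$, where $s'$ may be the terminal.*

*A switch changes the choice at one state. It is strict if the new expression is currently larger than the old one, and weak if it is at least as large. A strict (weak) path is a sequence of strict (weak) switches. The network is tie-free if the two expressions of a state are unequal under every policy.*

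We refer to the successive policies of a path as *times*. In a deterministic network no value decreases along a weak path.

In a deterministic network, give the terminal height $0$, and give each state a height one more than the largest height of a state that it uses. The *span* of a state, or of the terminal, is the largest difference in height between it and a state that uses it. If no state uses it, its span is $1$.

**Lemma 2** *Given a network, one can construct in polynomial time an acyclic two-action MDP, and identify the policies of the network with policies of the MDP, so that:*

*(a) every strict path is a run;*

*(b) every run of $m$ iterations from a policy of the network can be refined into a strict path that switches no state more than $m$ times.*

*The MDP needs only the states of the network and the terminal. If the network is deterministic, the MDP can instead be made deterministic, and its number of states is then the sum of the spans.*

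**Proof:** The terminal has two self-loops, with rewards $0$ and $-1$, and we always use the first. Write $W$ for values in the MDP.

Suppose that the values $V$ of the states before $s$ have been written as affine functions of their values $W$, independently of the policy. Then so have the expressions $E_0,E_1$ of $s$. Let $\Sigma$ be the sum of $W$ over these states. Choose an integer $C_s$ so that both functions $E_a+C_s\Sigma$ have non-negative coefficients. Then choose a positive integer $K_s$ so that the coefficients of each function $(E_a+C_s\Sigma)/K_s$ sum to at most $\gamma$.

The reward of action $a$ is the constant term of this function. Its transition probabilities are the coefficients divided by $\gamma$, with the remaining probability going to the terminal. Thus $Q(s,a)=(E_a+C_s\Sigma)/K_s$, so the two actions compare as the two expressions do. Also $V(s)=K_sW(s)-C_s\Sigma$, which continues the induction. The integers gain polynomially many bits per state.

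For a deterministic network, let $h$ denote height. Add a copy of each $s'$ at every height strictly between $h(s')$ and $h(s')+\mathrm{span}(s')$. Both actions of a copy lead to the next lower copy, or to $s'$ itself. Their rewards are $0$ and $-1$, and we always use the first. An expression $V(s')+c$ of $s$ becomes an action with reward $\gamma^{h(s)}c$ that leads to $s'$, or its copy, at height $h(s)-1$. By induction its $Q$-value is $\gamma^{h(s)}(V(s')+c)$.

In both cases the modification set consists exactly of the strict switches, which proves (a). For (b), perform the switches of an iteration one at a time, from the last state of the list to the first. Each is still strict when its turn comes, since no earlier state has changed. $\square$

A *goal* prescribes the choices at some of the states. A path *reaches* the goal if its last policy makes these choices. The next lemma lets us work with goals instead of complete target policies.

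**Lemma 3** *Let a network with integer coefficients and constants, a start policy $\pi$ and a goal be given. In polynomial time one can change the constants to obtain a tie-free network, and compute a policy $\sigma$, so that:*

*(a) if the given network has a strict path from $\pi$ to the goal, the new one has a strict path from $\pi$ to $\sigma$;*

*(b) every strict path from $\pi$ to $\sigma$ in the new network is a weak path to the goal in the given one.*

**Proof:** Call the difference between the two expressions of a state its *gap*. All gaps are integers. Suppose there are $n$ states, and let $C\ge1$ bound the absolute values of the coefficients. Under any policy, raising one constant by $1$ changes each gap by an integer of absolute value at most $B=2(1+nC)^n$.

Add $\eta^i$ to the second expression of the $i$th state, where $\eta=1/(B+2)$. Each gap changes by a polynomial in $\eta$ with no constant term and integer coefficients bounded by $B$. The polynomial is non-zero, because it contains the state's own term. Since $B\eta/(1-\eta)<1$, its value is non-zero and lies in $(-1,1)$. So there are no ties, old strict switches stay strict, and new strict switches were weak.

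Define $\sigma$ state by state, in order, taking the prescribed choice if there is one and the larger expression otherwise. From any policy that meets the goal we can reach $\sigma$ by correcting the states in order, and each correction is strict. $\square$

## 4 Counters and Guards

Our gadgets consist of new states placed after the old ones. Their switches do not affect the old values, so they can be inserted into an existing path without spoiling it. Each gadget comes with start choices, and all paths begin with these choices.

A *divider* on an ordered pair of states $(a,b)$, with thresholds $\alpha<\beta$, has two states:

- $m$, with expressions $V(a)$ and $V(b)+\alpha$;
- $x$, with expressions $V(m)$ and $V(b)+\beta$.

Its *input* is $D=V(a)-V(b)$ and its *output* is $D'=V(a)-V(x)$. It is always in one of the three positions of Figure 1.

| Position | Choices | $V(x)$ | Output $D'$ |
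|---|---|---|---|
| 0 | $x$ uses $b$, and $m$ is arbitrary | $V(b)+\beta$ | $D-\beta$ |
| 1 | $x$ uses $m$, and $m$ uses $a$ | $V(a)$ | $0$ |
| 2 | $x$ uses $m$, and $m$ uses $b$ | $V(b)+\alpha$ | $D-\alpha$ |

Figure 1: The positions of a divider.

Two facts follow directly from the definition.

**(D1)** Along a weak path the move $0\to2$ is impossible. The move $0\to1$ requires $D\ge\beta$, the move $2\to1$ requires $D\ge\alpha$, and the move $1\to2$ requires $D\le\alpha$.

**(D2)** Strict switches can perform $0\to1$ whenever $D>\beta$, first switching $m$ if necessary. They can perform $1\to2$ whenever $D<\alpha$, and $2\to0$ at any time.

We first use dividers to demand exponentially many oscillations.

**Definition 5** *A quantity $D$ has $K$ peaks of width $w>0$ along a path if there are times $t_1<t'_1<t_2<\dots<t'_{K-1}<t_K$ with $D\ge w$ at each $t_j$ and $D\le-w$ at each $t'_j$. The peaks are strict if all the inequalities for $D$ are strict.*

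A *counter* on $(a,b)$, of width $w$ and depth $k$, is built as follows. Put $x_0=b$ and $w_i=2^iw$. For $i=1,\dots,k$, add a divider on $(a,x_{i-1})$ with thresholds $-w_{i-1}$ and $w_{i-1}$, start it in position 0, and call its second state $x_i$. Finally add a *flag* state, which starts with the expression $V(x_k)+w_k$. The goal is that the flag use its other expression, $V(a)$.

**Lemma 4** *Let $D=V(a)-V(b)$.*

*(a) If a weak path reaches the goal of the counter and $|D|<3w$ throughout, then $D$ has $2^k$ peaks of width $w$. If $k\ge1$, the path switches $x_1$ at least $2^{k-1}$ times.*

*(b) If $D$ has $2^k$ strict peaks of width $w$ along a strict path of the old states, then strict switches of the counter can be inserted so as to reach its goal.*

**Proof:** Put $D_i=V(a)-V(x_i)$, so that $D_0=D$.

(a) Since $|D_i|\le|D_{i-1}|+w_{i-1}$, we have $|D_i|<3w_i$ for every $i$. Consider divider $i$ and write $v=w_{i-1}$. By Figure 1 and the bound $|D_{i-1}|<3v$:

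- $D_i\ge2v$ only in position 2, with $D_{i-1}\ge v$;
- $D_i\le-2v$ only in position 0, with $D_{i-1}\le-v$.

Suppose that $D_i$ has $K$ peaks of width $2v$, and let $t'_0$ be the start of the path. The divider is in position 0 at $t'_{j-1}$ and in position 2 at $t_j$. By (D1), in between it moves $0\to1$ with $D_{i-1}\ge v$, and later $1\to2$ with $D_{i-1}\le-v$. Together with the times $t_j$ and $t'_j$, this gives $2K$ peaks of $D_{i-1}$ of width $v$. It also gives $K$ switches of $x_i$.

The switch of the flag requires one peak of $D_k$ of width $w_k$. Both claims follow by downward induction.

(b) Suppose that $D_{i-1}$ has $2K$ strict peaks of width $v$. Move $0\to1$ at $t_{2j-1}$ and $1\to2$ at $t'_{2j-1}$. Then $D_i>2v$ at $t_{2j}$. If $j<K$, move $2\to0$ at $t'_{2j}$, after which $D_i<-2v$. So $D_i$ has $K$ strict peaks of width $2v$. By induction $D_k$ has a strict peak, and there we switch the flag. $\square$

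We now want to force two values to rise in turn, one unit at a time. Counting alone does not achieve this. The two values might instead overtake each other by two units at a time. This produces half as many oscillations of twice the size, which can drive the output of a divider equally well. Our remedy is to use two dividers that are out of step.

Fix a *unit* $u$, which will be a multiple of $40$, and a *length* $N=2^{k+1}-1$.

**Definition 6** *The level of a state $s$ is $\lfloor V(s)/u\rfloor$. A pair $(a,b)$ is tame along a path if:*

- *neither value ever decreases;*
- *each value always exceeds $u$ times its level by at most $u/20$;*
- *both levels start at $0$ and never differ by more than one;*
- *the level of $a$ never exceeds $N$.*

A *guard* on $(a,b)$ contains two dividers on $(a,b)$, each with $\alpha=u/10$ and $\beta=9u/10$. Call their second states $x$ and $x'$. The first divider starts in position 2, and we add a counter on $(a,x)$. The second starts in position 0, and we add a counter on $(x',a)$. Both counters have width $4u/5$ and depth $k$.

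The goal of the guard consists of the goals of both counters, together with position 1 for the second divider. A guard has $O(k+1)$ states, and all its expressions are deterministic.

**Lemma 5** *(a) Suppose that $(a,b)$ is tame along a weak path that reaches the goal of the guard. Then for every $i=1,\dots,N$ there is a time at which the levels of $(a,b)$ are $(i,i-1)$.*

*(b) Suppose that $(a,b)$ is tame along a strict path of the old states, and that its levels pass through $(0,0),(1,0),(1,1),(2,1),\dots,(N,N-1)$. Then strict switches of the guard can be inserted so as to reach its goal.*

**Proof:** Measure values in units of $u$, and put $K=2^k$, so that $N=2K-1$. Say that $a$ is *ahead* if its level exceeds that of $b$, and *behind* if it is smaller. The input $D$ is within $0.05$ of the difference of the levels. In particular $D\ge0.95$ when $a$ is ahead, and $D\le0.05$ otherwise.

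(a) Each output satisfies $|D'|\le1.95<3\cdot0.8$, so Lemma 4(a) applies to both counters. Call an output *high* if $D'\ge0.8$ and *low* if $D'\le-0.8$. By Figure 1:

- at a high time the position is 2 and $a$ is ahead;
- at a low time, either the position is 0 and $a$ is not ahead, or the position is 2 and $a$ is behind.

We claim that the level of $a$ rises by at least two between a low time and any later high time of the same divider. Let that level be $\ell$ at the low time.

If $a$ is behind at the low time, then $b$ already has level $\ell+1$. So $a$ has level at least $\ell+2$ whenever it is later ahead.

Otherwise the position is 0 and $b$ has level $\ell$. By (D1) the divider then moves $0\to1$ with $a$ ahead, so $a$ reaches level at least $\ell+1$. Later it moves $1\to2$ with $a$ not ahead, so $b$ reaches level at least $\ell+1$. At the high time $a$ is ahead again. This proves the claim.

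The first divider has $K$ high times separated by low times. The levels of $a$ at these times lie between $1$ and $2K-1$, and they increase by at least two. They must be $1,3,\dots,2K-1$.

The second divider has $K$ low times separated by $K-1$ high times. At the first of these high times the level of $a$ is at least $2$, by the claim. At the last low time the position is not 1 and $a$ is not ahead. The divider later enters position 1, which by (D1) requires $a$ to be ahead. So $a$ rises at least once after the last low time, and its level at each of these high times is at most $2K-2$. These levels must be $2,4,\dots,2K-2$.

Since $a$ is ahead at every high time, (a) follows.

(b) Move each divider $0\to1$ when it is in position 0 at one of the listed pairs $(i,i-1)$. Move it one step further, $1\to2$ or $2\to0$, at each listed pair $(i,i)$ with $i\ge1$. These moves are possible by (D2).

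The first output is then at least $0.85$ at $(i,i-1)$ for odd $i$, and at most $-0.85$ after the move at $(i,i)$. The second output is at most $-0.85$ at $(0,0)$, and behaves in the same way for even $i\ge2$. The second divider finishes in position 1 at $(N,N-1)$. Each counter therefore sees $K$ strict peaks, and Lemma 4(b) applies. $\square$

## 5 Deterministic MDPs

We begin with a *clock* of $d$ stages. Put $u_j=40\cdot2^{d-j}$ and $N_j=2^j-1$, and let $p_0$ and $q_0$ both be the terminal. A *hand* of stage $j$ is a state with the expressions
$$V(p_{j-1})\qquad\text{and}\qquad V(q_{j-1})+u_j .$$
It starts with the first expression, so all hands start at value $0$.

Each stage $j<d$ has two hands, $p_j$ and $q_j$. Stage $d$ has six hands, $c_1,\dots,c_6$. On every two consecutive hands of stage $j$ we place a guard with unit $u_j$ and length $N_j$. The goal of the clock is the union of the goals of its guards.

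Pairs of identical states are a known source of long runs; see, for example, the partner states of [2]. The guards make the long run compulsory.

**Lemma 6** *(a) Along any weak path that reaches the goal of the clock, the value of a hand of stage $j$ changes only when that hand is switched, and then it rises by $u_j$. The hands of the stage switch in cyclic order, starting with the first. Each switches $N_j$ times, except that the last hand may omit its final switch.*

*(b) There is a strict path to the goal on which every hand of every stage $j$ switches $N_j$ times.*

**Proof:** We use induction on $j$. The at most $2N_{j-1}$ switches of stage $j-1$ cut the path into at most $2N_{j-1}+1=N_j$ *periods*. For $j=1$ there is one period.

Since $u_{j-1}=2u_j$, in period $i$ the two expressions of a hand of stage $j$ equal $(i-1)u_j$ and $iu_j$, in some order. At the passage to period $i+1$ the smaller rises by $2u_j$ and the larger is unchanged. All guarded pairs of the stage are therefore tame.

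(a) By Lemma 5(a), any two consecutive hands have levels $(i,i-1)$ at some time, for every $i=1,\dots,N_j$. Hence no hand skips a level. A hand that ended a non-final period with the smaller expression would skip one. So all hands end such a period with the larger expression, and begin the next period with the smaller one. Within period $i$ each hand switches at most once, and the times with levels $(i,i-1)$ fix the order of the switches.

(b) Stage by stage, insert into every period one switch of each hand, in order. These switches are strict. Then apply Lemma 5(b). $\square$

The clock already gives a lower bound that holds for every way of accepting improvements.

**Theorem 7** *For infinitely many $n$ there is a deterministic acyclic two-action MDP with $n$ states, and policies $\pi$ and $\sigma$, such that $\sigma$ is reachable from $\pi$ but every run from $\pi$ to $\sigma$ takes $2^{\Omega(\sqrt n)}$ iterations.*

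**Proof:** Apply Lemmas 3 and 2 to the clock. By Lemma 6 a run exists, and every run switches $c_1$ exactly $2^d-1$ times.

All heights are $O(d)$. The $O(d^2)$ states inside counters have span at most $2$, and there are $O(d)$ other states. Hence $n=O(d^2)$. $\square$

We can now prove our main result.

**Theorem 8** *Reachability is PSPACE-complete for deterministic acyclic two-action MDPs.*

**Proof:** Membership is Lemma 1. For hardness we reduce from a form of periodic satisfiability (compare [14]). We are given a formula $F(Y,X)$ in conjunctive normal form, on two Boolean vectors of equal length. We are also given an assignment $z_0$ and a number $d\ge1$ in unary. With $N=2^d-1$, the question is whether there are $z_1,\dots,z_N$ such that $F(z_{i-1},z_i)$ is true for every $i$.

This problem is PSPACE-hard. Take a halting deterministic polynomial-space machine whose final configurations repeat, and let $z_0$ encode its initial configuration. Let $F$ say that $X$ is the successor of $Y$ and is not rejecting. In the usual cell-by-cell encoding these conditions are local, so $F$ has polynomial size. Choose $d$ so that $N$ exceeds the running time.

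Let $G(X,Y)$ be the conjunction of two-literal clauses that says $X=Y$. We extend the clock of $d$ stages. From now on all levels are in the unit $40$, and all new guards have length $N$.

*The construction.* Each literal, positive or negative, gets a state with an *on* expression and an *off* expression.

| | on | off |
|---|---|---|
| literal of $X$ | $V(c_6)+2$ | $V(c_1)$ |
| literal of $Y$ | $V(c_3)-38$ | $V(c_4)$ |

All literals of $X$ start on. A literal of $Y$ starts on if and only if it is true in $z_0$.

A *selector* for literals $\ell_1,\dots,\ell_r$ at a *station* $c\in\{c_2,c_5\}$ has states $s_1,\dots,s_r$. The *rest* expression of $s_j$ is $V(s_{j-1})$, or $V(c)+1$ if $j=1$. Its *pick* expression is $V(\ell_j)$, except that we add $40$ when $c=c_2$ and $\ell_j$ is a literal of $Y$. All these states start at rest. We call $s_r$ the *head*. We add the following selectors and guards.

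| One selector for | Station | Guard on |
|---|---|---|
| each clause of $F$ | $c_2$ | (station, head) |
| each clause of $G$ | $c_5$ | (station, head) |
| the two literals of each variable of $X$ | $c_2$ | (head, station) |
| the two literals of each variable of $Y$ | $c_5$ | (head, station) |

The goal is the union of the goals of all guards, including those of the clock. The network is deterministic, has integer constants, and has polynomial size. By Lemmas 2 and 3 it suffices to show that a weak path to the goal yields a solution, and that a solution yields a strict path to the goal.

*Tameness.* Consider any weak path on which the hands behave as in Lemma 6(a). Writing $L$ for level, we always have
$$L(c_1)\ge L(c_2)\ge\dots\ge L(c_6)\ge L(c_1)-1.$$
The value of a head at $c_2$ is always one of
$$V(c_2)+1,\quad V(c_1),\quad V(c_6)+2,\quad V(c_4)+40,\quad V(c_3)+2,$$
and that of a head at $c_5$ is always one of
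$$V(c_5)+1,\quad V(c_1),\quad V(c_6)+2,\quad V(c_4),\quad V(c_3)-38.$$
Each of these is $0$, $1$ or $2$ modulo $40$, and its level is within one of the station's. Every head starts at level $0$. Only $V(c_4)+40$ can exceed level $N$, and it occurs only for clause heads, which come second in their pairs. So all the guarded pairs are tame.

*From a path to a solution.* Take a weak path to the goal. Say that a literal of $X$ *holds in round $i$* if, at some time, its level is below $i$ while $L(c_2)\ge i$. Make the same definition for literals of $Y$, with $c_5$ in place of $c_2$.

Fix $i$ with $1\le i\le N$. By Lemma 5(a), the head of each variable has level $i$ at a time when its station has level $i-1$. Its value then comes from one of the two literals. That literal has reached level $i$ before the station, and values never decrease, so it does not hold in round $i$. Hence there are assignments $X_i$ and $Y_i$ that make true every literal holding in round $i$.

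A literal of $Y$ that holds in round $0$ must start at a negative level, so it is true in $z_0$. Put $Y_0=z_0$.

Again by Lemma 5(a), the head of each clause has level $i-1$ at a time when its station has level $i$. Its value then comes from a literal of the clause.

- For a clause of $F$, this is either a literal of $X$ at level $i-1$, which holds in round $i$, or a literal of $Y$ at level $i-2$. The latter holds in round $i-1$, because $L(c_5)\ge i-1$.
- For a clause of $G$, the literal has level $i-1$ while $L(c_2)\ge L(c_5)=i$. So it holds in round $i$.

Thus $F(Y_{i-1},X_i)$ is true and $X_i=Y_i$. The assignments $z_i=X_i$ form a solution.

*From a solution to a path.* Start with the path of Lemma 6(b). Just before the $i$th switch of $c_1$ we maintain the following invariant: all selectors are at rest, all literals of $X$ are on, and the literals of $Y$ that are on are those true in $z_{i-1}$. Around the $i$th switches of the six hands we insert these steps.

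1. After $c_1$ switches, turn off the literals of $X$ that are false in $z_i$. Their values rise from $40(i-1)+2$ to $40i$.
2. At station $c_2$, the pick expression of a literal is now $40(i-1)+2$ if the literal is on, and $40i$ if it is off. Every rest expression is $40(i-1)+1$. Before $c_2$ switches, let each clause selector pick one literal that is on, and let each variable selector pick the literal that is off. After $c_2$ switches, return these states to rest, which is now worth $40i+1$.
3. After $c_3$ switches, turn on every literal of $Y$ that is off. Each gains $2$.
4. After $c_4$ switches, turn off the literals of $Y$ that are false in $z_i$. Each gains $38$.
5. Treat station $c_5$ as in step 2.
6. After $c_6$ switches, turn on every literal of $X$ that is off. Each gains $2$.

The literals needed in steps 2 and 5 exist because $F(z_{i-1},z_i)$ and $G(z_i,z_i)$ are true. Every inserted switch is strict, and the invariant is restored.

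In round $i$ each newly guarded pair passes through the levels $(i-1,i-1)$, $(i,i-1)$ and $(i,i)$. Lemma 5(b) completes the path. $\square$

The random PI of [12] gives positive probability to every run. So it is also PSPACE-complete to decide whether that algorithm visits a given policy with positive probability.

A *monotone path* in a linear program is a path along edges of the feasible polytope on which the objective strictly improves.

**Corollary 9** *It is PSPACE-complete to decide whether a monotone path leads from one given vertex to another in the single-sink shortest-path linear program of an acyclic graph of out-degree two.*

**Proof:** Take the tie-free deterministic network obtained from the proof of Theorem 8 by Lemma 3. Regard an expression $V(s')+c$ of $s$ as an arc from $s$ to $s'$ of length $-c$. The linear program sends one unit of flow from every state to the terminal at minimum cost.

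Every state has positive outflow. So the feasible bases are non-degenerate and use exactly one arc out of each state. Thus the vertices are the policies, the edges are the switches, and the cost of a vertex is $-\sum_sV(s)$. The monotone paths are exactly the strict paths. Membership follows as in Lemma 1. $\square$

## 6 Stochastic MDPs

If $\pi$ and $\sigma$ differ in one state, then $\sigma$ is reachable from $\pi$ exactly when $\sigma\succ\pi$, and one iteration suffices (see the proof of [12, Lemma 3]). In this section we show that, with stochastic transitions, the full difficulty appears as soon as they differ in two states.

**Lemma 10** *Let a tie-free network and policies $\pi,\sigma$ be given. In polynomial time one can construct a tie-free network with two more states, $e$ and $f$, and policies $\pi',\sigma'$ that differ exactly at $e$ and $f$, such that:*

*(a) a strict path from $\pi$ to $\sigma$ extends to a strict path from $\pi'$ to $\sigma'$;*

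*(b) if a strict path from $\pi'$ switches $f$, its part before the first such switch is a strict path from $\pi$ to $\sigma$ in the given network;*

*(c) the only strict switch at $\sigma'$ is that of $f$, and after it there is none.*

**Proof:** Place $e$ first, with the expressions $0$ and $1$. For each old state $s$ in order, add $M_sV(e)$ to the expression chosen by $\pi$. Here $M_s$ is larger than the absolute gap at $s$ under every policy of the earlier, already modified, states. Nothing changes while $V(e)=0$. When $V(e)=1$, the choice of $\pi$ is the better one at every old state, under every policy.

Number the states so far $1,\dots,r$, and let $\tau$ be $\sigma$ extended by $V(e)=0$. We construct an affine function of the values that singles out $\tau$.

Let $E_s$ be the expression that $\tau$ chooses at $s$, and put $\lambda_s=\pm(V(s)-E_s)$. This vanishes if the policy agrees with $\tau$ at $s$. If $s$ is the first state where the policy differs from $\tau$, then $|\lambda_s|$ is the absolute gap at $s$ under $\tau$. Choose the sign so that $\lambda_s$ is negative in this case.

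Let $\delta>0$ be the smallest absolute gap under $\tau$, and let $B\ge\delta$ bound every $|\lambda_s|$ under every policy. Put
$$\eta=\frac{\delta}{4B},\qquad \kappa=\frac{\eta^r\delta}{2},\qquad \Lambda=\sum_{s=1}^r\eta^s\lambda_s .$$
Then $\Lambda=0$ under $\tau$. Under a policy that first differs from $\tau$ at $s$,
$$\Lambda\le-\eta^s\delta+\frac{B\eta^{s+1}}{1-\eta}\le-\frac23\,\eta^s\delta<-\kappa .$$
Place $f$ last, with the expressions $0$ and $\Lambda+\kappa$. The second is positive under $\tau$ and negative otherwise. Suitable $M_s$ and $B$, with polynomially many bits, are obtained state by state from the triangle inequality.

Both $\pi'$ and $\sigma'$ agree with $\pi$ on the old states. At $e$ and $f$, the policy $\pi'$ uses the first expressions and $\sigma'$ uses the second.

For (a), follow the given path to $\tau$, switch $f$, switch $e$, and then return the old states to $\pi$. For (b), the first switch of $f$ can occur only at $\tau$. Since $e$ can never switch back, it has not been switched by then. Part (c) is immediate from the construction. $\square$

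**Theorem 11** *For acyclic two-action MDPs, reachability is PSPACE-complete even when the two policies differ in exactly two states and the target is one switch away from optimal. It is also PSPACE-complete to decide whether some run from a given policy ever uses a given action at a given state.*

**Proof:** Apply Lemma 10 to the tie-free network obtained from the proof of Theorem 8, and then apply Lemma 2. A policy with an empty modification set is optimal [12, Theorem 2], so Lemma 10(c) gives the condition on the target. For the second problem, ask about the second action of $f$. Membership follows as in Lemma 1. $\square$

For the remaining results we use the Klee–Minty cube [11], whose MDP version is due to Melekopoglou and Condon [13]. In our notation it is a *chain* $g_1,\dots,g_m$ driven by an expression $E$. The expressions of $g_1$ are $\pm E$, and those of $g_j$, for $j>1$, are $\pm V(g_{j-1})$.

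Suppose that $E$ stays fixed and non-zero. Then every value in the chain is $\pm|E|$. A switch of $g_j$ is strict exactly when $V(g_j)<0$, and it negates the values of $g_j,\dots,g_m$. Start with all values negative, and always switch the last negative state. The signs then count in binary. So this strict path visits all $2^m$ policies of the chain, and $V(g_m)$ changes sign at every step.

**Theorem 12** *For every $k\ge1$ there is an acyclic two-action MDP with $n=3k+5$ states and two policies with the following properties. They differ in exactly two states, the second is one switch away from optimal, and the second is reachable from the first. Every run from the first to the second takes at least $2^{k-1}=2^{(n-8)/3}$ iterations.*

**Proof:** Take a chain of length $k+1$ driven by the constant $2$, with all values negative at the start. Add a counter of width $1$ and depth $k$ on the pair consisting of $g_{k+1}$ and the terminal. This network has $3k+2$ states.

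The input of the counter is always $\pm2$, and the counting path gives it $2^k$ strict peaks. By Lemma 4 there is a strict path to the goal, and every weak path to the goal switches $x_1$ at least $2^{k-1}$ times.

Now apply Lemmas 3, 10 and 2, in that order. This adds $e$, $f$ and the terminal to the count of states. An iteration switches $x_1$ at most once, which gives the bound. $\square$

Finally, we show that the number of reachable policies and the length of the longest run are hard to estimate even very roughly.

**Theorem 13** *Fix $0<\epsilon<1$. Given an acyclic two-action MDP with $n$ states and a policy $\pi$, it is PSPACE-hard to distinguish between the following cases:*

*(a) at most $2^{n^\epsilon}$ policies are reachable from $\pi$;*

*(b) some run from $\pi$ visits at least $2^{n-n^\epsilon}$ policies.*

**Proof:** Take the network and start policy used for Theorem 11. Let the network have $n_0$ states, counting the terminal. Append a chain of length $m$ driven by $E=2V(f)/\kappa-1$. Choose $m$, polynomial in $n_0$, so that $n=n_0+m$ satisfies $n_0\le n^\epsilon$. Start the chain with all its values positive, and apply Lemma 2.

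Until $f$ is switched we have $E=-1$, and the chain has no strict switch. So if $f$ can never be switched, at most $2^{n_0}$ policies are reachable.

Otherwise, follow a strict path up to and including the first switch of $f$. That switch makes $V(f)=\kappa$ and $E=1$, which turns every value in the chain negative. The path can now be continued through all $2^m\ge2^{n-n^\epsilon}$ policies of the chain. $\square$

## 7 Conclusion

We asked which policies general policy iteration can still visit, and showed that the question is PSPACE-complete already for deterministic acyclic two-action MDPs. The partial order on policies can be tested in polynomial time, and it decides reachability for policies that differ in one state. In stochastic MDPs, policies that differ in two states already give the full difficulty, and they may be exponentially many iterations apart under every rule.

Our targets are not optimal policies, so these are not lower bounds on the time needed to solve an MDP. Indeed, all our MDPs are solved by one backward pass. What the results limit is how precisely one can describe the possible progress of PI.

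Several problems remain open. We do not know whether Theorems 11 and 13 hold for deterministic MDPs. Lemma 10 combines many conditions in a weighted sum, which a deterministic action cannot form. We also do not know whether the bound $2^{\Omega(\sqrt n)}$ of Theorem 7 can be raised to $2^{\Omega(n)}$. For general two-action MDPs, the largest possible length of a shortest run lies between $\Omega(2^{n/3})$ and $2^n$, and we have not determined its exponent.
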